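\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage[round]{natbib}
\usepackage{a4wide}
\def\RR{\mathbb{R}}
\def\EE{\mathbb{E}}
\def\eproof{\mbox{\ }\hfill$\square$}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\title{When Does Ambiguity Expand Consideration Sets?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Kullback--Leibler ambiguity about the prior is known to enlarge the consideration set of a rationally inattentive consumer when one plan is right and all others are equally wrong. We ask which payoffs and which divergences produce this effect, in problems with Shannon costs, one best plan per state, and symmetric payoffs. If plans are arranged in nests of any depth, a smooth $\phi$-divergence never removes a plan from the trusted-prior consideration set provided that $t^2\phi''(t)$ is nondecreasing. Every other smooth divergence removes a plan in some nested problem with four plans. Nesting is also necessary if the conclusion is to hold at every degree of risk aversion. Finally, consideration sets grow monotonically with ambiguity in all nested problems under Average Value-at-Risk, and under the Cressie--Read divergence of order $k$ if and only if $k\ge1$. For $0\le k<1$ the original plans are always kept, but a plan added at one radius can be dropped at a larger one.
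\end{abstract}

\maketitle

\section{Introduction}

In the theory of Rational Inattention (RI), a decision maker (DM) pays for the information on which she acts \citep{Sims,MM}. She usually responds by ignoring some alternatives altogether. Those that she chooses with positive probability form her consideration set \citep{CDL}.

\citet{Melo} lets the DM guard against every prior in a $\phi$-divergence ball around a benchmark. In his leading application, one insurance plan fits the consumer and all the others are equally bad. He solves this problem in closed form under Kullback--Leibler (KL) ambiguity and finds that the robust consumer considers every plan that a trusting consumer would. The interpretation is that a DM who doubts her prior is slower to rule anything out.

This interpretation mentions neither the payoffs nor the divergence, and so it suggests a general law. Yet plans usually come in families, and a mistake within the right family costs less than a mistake across families. Ambiguity then has two opposing effects. It raises the weight of states that the DM serves badly, which favors marginal plans. It also draws choice probability away from families that she serves well, which lowers the return to distinguishing among their members. We ask when the first effect must win.

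We work with Shannon costs and \emph{matching problems}, in which payoffs are symmetric and each state has its own best plan. A matching problem is \emph{nested} if the plans form a hierarchy of families and the payoff is determined by the smallest family containing both the chosen plan and the best one, with smaller families paying more. A divergence is \emph{smooth} if $\phi''$ is continuous and positive.

Our first result identifies the divergences (Theorem~\ref{T1}). A smooth divergence preserves the trusted-prior consideration set, in every nested problem and for every prior, attention cost and radius, if and only if $t^2\phi''(t)$ is nondecreasing. The KL, Hellinger and Burg divergences pass this test, while Neyman's $\chi^2$-distance fails it. The condition cannot be detected when all mistakes are equally bad, since every smooth divergence then preserves the consideration set.

Our second result identifies the payoffs (Theorem~\ref{T2}). Fix a divergence that passes the test and a matching problem with monetary outcomes. Ambiguity preserves the consideration set for all priors, costs, radii and degrees of risk aversion if and only if the outcomes are nested.

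Our third result compares two positive levels of ambiguity (Theorem~\ref{T3}). In nested problems the consideration set grows monotonically under KL, under Average Value-at-Risk (AV@R), and under Cressie--Read divergences of order $k>1$. A smooth divergence can have this property only if $t\phi''(t)$ is nondecreasing. The Cressie--Read family therefore has two distinct thresholds: $k\ge0$ for keeping the original plans, and $k\ge1$ for monotone growth.

\subsection{Related literature}

The closest results are Proposition~6 of \citet{Melo} and its counterpart in the KL multiplier model of \citet{HMX}. Both concern the problem of \citet{CDL} with equally bad mistakes, where the policy has a closed form. Our theorems cover hierarchies of any depth with unequal prizes and general divergences, and they include converses. We know of no earlier characterization of the payoffs or divergences for which ambiguity expands consideration.

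RI with Shannon costs is equivalent to growth-optimal portfolio choice without short sales \citep{RSS}. \citet{Whitmeyer} uses this equivalence to compare risk attitudes when there is one safe and one risky action. \citet{Long} shows that in a horse race with cash and an overround, the set of horses backed is the same for all power utilities and is unchanged by a drawdown constraint. His argument uses a single threshold, which is available because all unbacked states yield the same wealth. That is no longer so with nests. We borrow from \citet{Leland} the idea of comparing two investors through the convexity of the map that equates their marginal utilities. That idea was developed for complete markets, and comparisons of optimal payoffs are known to be fragile in incomplete ones \citep{BMT}.

Nested payoff matrices are the strictly ultrametric matrices of \citet{MMS}. Their tree decomposition is due to \citet{NV}, and their potential theory is developed in \citet{DMS}. When the trusting DM considers every plan, the sufficiency part of Theorem~\ref{T1} amounts to the classical fact that a nonnegative increasing concave function of a potential is superharmonic. The new work lies in the general case, where the two DMs exclude different plans and face different shadow prices.

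Section~\ref{S2} sets up the model and Section~\ref{S3} states the three theorems. Section~\ref{S4} presents the comparison principle behind the positive results, and Section~\ref{S5} lists what remains open. Appendix~\ref{App} contains the proofs.

\section{The model}\label{S2}

\subsection{Robust RI}

Plans and states are both indexed by $A=\{1,\dots,N\}$, with $N\ge2$. Plan $a$ pays $u(a,\theta)$ in state $\theta$. The unit cost of information is $\xi>0$, and the benchmark prior $\mu$ has full support. For unconditional choice probabilities $x\in\Delta_N$, put
\[
Z_{\theta a}\triangleq e^{u(a,\theta)/\xi},\qquad w\triangleq Zx,\qquad H(x,\theta)\triangleq\xi\log w_\theta .
\]
By \citet[Prop.~2]{Melo}, robust RI with a compact convex set of priors $\mathcal B$ reduces to
\begin{equation}\label{DRO}
\max_{x\in\Delta_N}\ \min_{\nu\in\mathcal B}\ \EE_\nu[H(x,\theta)].
\end{equation}
We call a lower semicontinuous convex $\phi:[0,\infty)\to[0,\infty]$ \emph{smooth} if it is $C^2$ on $(0,\infty)$, with $\phi''>0$ and $\phi(1)=\phi'(1)=0$. Its ball of radius $\rho\ge0$ is
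\[
\mathcal B=\{\nu\in\Delta_N: I_\phi(\nu,\mu)\le\rho\},\qquad I_\phi(\nu,\mu)\triangleq\sum_\theta\mu_\theta\,\phi(\nu_\theta/\mu_\theta).
\]
The Cressie--Read divergence of order $k\in\RR$ has $\phi''(t)=t^{k-2}$, and $k=1$ is KL. We also consider the AV@R set $\mathcal B=\{\nu\in\Delta_N:\nu\le\mu/\beta\}$ of level $\beta\in(0,1]$.

Write $A(x)$ for the support of $x$. The \emph{consideration set} $A_\rho$ consists of the plans used by some optimal policy at radius $\rho$, and $B\triangleq A_0$ is the trusted-prior consideration set. The optimal policy is unique in all our positive results and counterexamples.

By the minimax theorem \citep{Sion}, problem (\ref{DRO}) has a saddle point $(x,\nu)$, and every optimal policy forms a saddle point with the same $\nu$. A policy $x$ is optimal under $\nu$ if and only if the \emph{shadow prices} $p_\theta\triangleq\nu_\theta/w_\theta$ satisfy
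\begin{equation}\label{KKT}
s_a\triangleq1-\sum_\theta Z_{\theta a}p_\theta\ge0,\qquad x_as_a=0\qquad(a\in A);
\end{equation}
see \citet[Prop.~1]{CDL}. We then call $(x,p)$ an \emph{optimal pair}. For smooth $\phi$, the first-order condition for the prior is
\begin{equation}\label{FOC}
H(x,\theta)+\lambda\phi'(\nu_\theta/\mu_\theta)+\eta=0\qquad(\theta\in A).
\end{equation}
Suppose that $x$ and a full-support prior $\nu$ satisfy (\ref{KKT}) and (\ref{FOC}) with $\lambda>0$. Then $\nu$ is the unique minimizer of $\EE_\nu[H]+\lambda I_\phi(\nu,\mu)$, so $(x,\nu)$ is a saddle point at radius $\rho=I_\phi(\nu,\mu)$. If the columns of $Z$ are linearly independent, $\EE_\nu[H]$ is strictly concave in $x$ and there is no other saddle point. We verify all our counterexamples in this way.

\subsection{Matching problems and nests}

\begin{definition}
A payoff matrix $u$ is a \emph{matching problem} if $u(a,\theta)=u(\theta,a)<u(\theta,\theta)$ whenever $a\ne\theta$. A matching problem is \emph{nested} if
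\[
u(i,l)\ge\min\{u(i,j),u(j,l)\}\qquad\text{for all }i,j,l\in A.
\]
\end{definition}

The name reflects the following decomposition \citep{NV}. We identify each node of a rooted tree with the set of leaves below it, and denote the root by $o$.

\begin{lemma}\label{Ltree}
If $u$ is nested, there are a rooted tree with leaf set $A$ and weights $c_v>0$ on all its nodes such that $Z_{\theta a}=\sum_{v\ni a,\theta}c_v$. Conversely, every such tree defines a nested problem.
\end{lemma}

In the insurance example of \citet{Melo}, all leaves are children of the root and have equal weights. The next lemma collects the regularity properties of nested problems.

\begin{lemma}\label{Lreg}
Let $u$ be nested, let $\mathcal B$ be a smooth divergence ball or an AV@R set, and let $(x,\nu)$ be a saddle point.
\begin{enumerate}
\item[(i)] If $x_a=0$, then $w_a<\max_\theta w_\theta$.
\item[(ii)] The prior $\nu$ has full support, and $x$ is the only optimal policy.
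\item[(iii)] For a smooth ball with $\rho>0$, condition (\ref{FOC}) holds for some $\lambda\ge0$ and $\eta$. If $\lambda>0$, then $I_\phi(\nu,\mu)=\rho$. If $\lambda=0$, then $A(x)=A$.
\item[(iv)] Under AV@R, $\nu_a=\mu_a/\beta$ whenever $w_a<\max_\theta w_\theta$.
\item[(v)] The vector $Z^{-1}\mathbf 1$ is strictly positive.
\end{enumerate}
\end{lemma}

\section{Ambiguity and consideration sets}\label{S3}

\begin{definition}
A divergence \emph{expands consideration} in the problem $u$ if $B\subseteq A_\rho$ for every $\xi>0$, every full-support $\mu$ and every $\rho>0$. It does so \emph{monotonically} if $A_\rho\subseteq A_{\tilde\rho}$ for every such $\xi$ and $\mu$ and all $0\le\rho<\tilde\rho$. The definitions for AV@R are the same, with $1-\beta$ in place of $\rho$.
\end{definition}

\subsection{Which divergences?}

\begin{theorem}\label{T1}
For a smooth divergence $\phi$, the following are equivalent.
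\begin{enumerate}
\item[(i)] The function $t^2\phi''(t)$ is nondecreasing on $(0,\infty)$.
\item[(ii)] $\phi$ expands consideration in every nested problem.
\item[(iii)] $\phi$ expands consideration in every nested problem with four plans.
\end{enumerate}
AV@R also expands consideration in every nested problem.
\end{theorem}

To interpret (i), define
\begin{equation}\label{chi}
\chi(y)\triangleq-\phi'(1/y),\qquad\text{so that}\qquad\chi'(y)=t^2\phi''(t)\ \text{ at }t=1/y .
\end{equation}
Condition (\ref{FOC}) becomes $H(x,\theta)+\eta=\lambda\chi(\mu_\theta/\nu_\theta)$. The ratio $\mu_\theta/\nu_\theta$ is the factor by which the DM discounts state $\theta$. It always increases with the value $H$ that she obtains there. Condition (i) says that it increases convexly.

Convexity is not needed when all leaves are children of the root. To see this, let $(x,p)$ and $(\tilde x,\tilde p)$ be the trusting and robust pairs, let $t=\nu/\mu$, and suppose that $x_a>0=\tilde x_a$. Some plan $b$ has $\tilde x_b>x_b$. By (\ref{KKT}), $c_ap_a\ge c_bp_b$ and $c_a\tilde p_a\le c_b\tilde p_b$. But $\tilde w_a<\tilde w_b$ gives $t_a\ge t_b$, and so
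\[
\tilde p_a/p_a=t_aw_a/\tilde w_a>t_a\ge t_b>t_bw_b/\tilde w_b=\tilde p_b/p_b,
\]
a contradiction. Thus all smooth divergences expand consideration when mistakes are equally bad, and it takes nests to tell them apart.

\subsection{Which payoffs?}

Suppose now that plan $a$ yields the monetary outcome $m(a,\theta)$ and that $u=U\circ m$ for a Bernoulli utility $U$. An analyst who does not know $U$ would like a prediction that holds whatever it is.

\begin{theorem}\label{T2}
Let $m$ be a matching problem, and let $\phi$ be smooth with $t^2\phi''(t)$ nondecreasing. The following are equivalent.
\begin{enumerate}
\item[(i)] $m$ is nested.
\item[(ii)] $\phi$ expands consideration in $U\circ m$ for every strictly increasing $U$.
\item[(iii)] $\phi$ expands consideration in $-e^{-\gamma m}$ for every $\gamma>0$.
\end{enumerate}
\end{theorem}

Necessity comes from an obstruction that applies to a single payoff matrix and to every smooth divergence.

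\begin{proposition}\label{Ptri}
Let $u$ be a matching problem in which three distinct plans, labeled $1,2,3$, satisfy
\begin{equation}\label{tri}
u(1,2)+u(2,3)>u(1,3)+u(2,2).
\end{equation}
Let $\phi$ be smooth. For every sufficiently small $\xi>0$ there are a full-support prior and a radius $\rho>0$ such that $1\in B$ and $1\notin A_\rho$.
\end{proposition}

When $u=-d$ for a loss $d$ with zero diagonal, (\ref{tri}) says that $d$ violates the triangle inequality. In particular, no smooth divergence expands consideration under the quadratic loss $u(a,\theta)=-(a-\theta)^2$ with $N\ge3$.

\subsection{Increasing ambiguity}

Theorem~\ref{T1} compares a robust DM with a trusting one. Comparing two robust DMs demands more of the divergence.

\begin{theorem}\label{T3}
\begin{enumerate}
\item[(i)] AV@R and the Cressie--Read divergences of order $k\ge1$ expand consideration monotonically in every nested problem.
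\item[(ii)] If a smooth divergence expands consideration monotonically in every nested problem with four plans, then $t\phi''(t)$ is nondecreasing.
\end{enumerate}
Hence a Cressie--Read divergence expands consideration monotonically in all nested problems if and only if $k\ge1$.
\end{theorem}

Table~\ref{Tab} applies Theorems~\ref{T1} and~\ref{T3} to the standard divergences. Under Hellinger, Burg or $J$-divergence ambiguity, a plan can enter the consideration set and later leave it as the radius grows. This never happens to a plan in $B$.

\begin{table}[ht]
\caption{Expansion of consideration in all nested problems}\label{Tab}
\centering
\begin{tabular}{lcccc}
\hline\hline
Divergence & $\phi(t)$ & $t^2\phi''(t)$ & Expands & Monotonically\\
\hline
Kullback--Leibler & $t\log t-t+1$ & $t$ & yes & yes\\
Modified $\chi^2$ & $(t-1)^2/2$ & $t^2$ & yes & yes\\
Hellinger & $(\sqrt t-1)^2$ & $\sqrt t/2$ & yes & no\\
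$J$-divergence & $(t-1)\log t$ & $t+1$ & yes & no\\
Burg & $t-1-\log t$ & $1$ & yes & no\\
Neyman's $\chi^2$ & $(t-1)^2/t$ & $2/t$ & no & no\\
Cressie--Read & & $t^k$ & iff $k\ge0$ & iff $k\ge1$\\
AV@R & & & yes & yes\\
\hline
\end{tabular}
\end{table}

The positive results for smooth divergences also apply to multiplier preferences, such as those of \citet{HMX}. A saddle point for the penalty $\lambda I_\phi$ is a saddle point for the ball of radius $I_\phi(\nu,\mu)$, and inequality (\ref{lam}) below shows that this radius is nonincreasing in $\lambda$.

\section{A comparison principle}\label{S4}

The positive results follow from one statement about two optimal pairs on the same tree. For a pair $(x,p)$ and a node $v$, define
\[
x_v\triangleq\sum_{a\in v}x_a,\qquad p_v\triangleq\sum_{\theta\in v}p_\theta,\qquad w_v\triangleq\sum_{d\supseteq v}c_dx_d,\qquad s_v\triangleq1-\sum_{d\supseteq v}c_dp_d,
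\]
where $d$ ranges over nodes. At the leaves these agree with the earlier notation, and $w_o=c_o$. If $b$ is a child of $v$, then
\begin{equation}\label{rec}
w_b=w_v+c_bx_b,\qquad s_v=s_b+c_bp_b .
\end{equation}
Thus $w$ increases toward the leaves. For an optimal pair, $s$ is nonnegative and increases toward the root. Quantities attached to a second pair carry a tilde.

\begin{proposition}[Comparison principle]\label{Pcomp}
Let $u$ be nested, and let $(x,p)$ and $(\tilde x,\tilde p)$ be optimal pairs with strictly positive prices. Let $F:(0,\bar w)\to(0,\infty)$ be an increasing convex $C^2$ bijection, where $\max_\theta w_\theta<\bar w\le\infty$, and suppose that $T\triangleq F/F'$ is concave. Let $\tilde F$ be a positive function on $(0,\max_\theta\tilde w_\theta]$, and define
\[
\sigma_v\triangleq F(w_v)/\tilde F(\tilde w_v),\qquad J_\tau\triangleq F^{-1}\circ(\tau\tilde F).
\]
Assume that
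\begin{enumerate}
\item[(a)] $p_\theta=\mu_\theta/F(w_\theta)$ and $\tilde p_\theta\le\mu_\theta/\tilde F(\tilde w_\theta)$ for all $\theta$, with equality whenever $\tilde x_\theta=0$;
\item[(b)] for $0<\tau\le\sigma_o$, the function $J_\tau$ is convex, with finite left derivative $J_\tau'$;
\item[(c)] $J'_{\sigma_o}(c_o)\ge1$.
\end{enumerate}
Then $A(x)\subseteq A(\tilde x)$, and $\tilde p_a\le\sigma_op_a$ for every $a\in A(x)$.
\end{proposition}

In portfolio terms, $1/F$ and $1/\tilde F$ are marginal utilities and $T$ is risk tolerance. The trusting DM has $F(w)=T(w)=w$. The quantity $s_vF(w_v)$ is the hurdle that an unused subfamily of $v$ must clear in order to be considered. The proof shows that the second DM's hurdle is weakly lower at every node, including those to which she gives less choice probability.

\section{Final Remarks}\label{S5}

For matching problems and smooth divergences, the prediction that ambiguity expands consideration at every degree of risk aversion rests on a hierarchy of plans. For it to hold in every hierarchy, the DM must also discount favorable states convexly. Neither requirement can be seen when all mistakes are equally bad.

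We leave three matters unresolved. Outside the Cressie--Read family, we have only a necessary condition for a smooth divergence to expand consideration monotonically. For one fixed utility function, nesting is sufficient and the absence of (\ref{tri}) is necessary, and we have not closed the gap between them. Finally, our arguments do not cover asymmetric payoffs or attention costs other than Shannon's.

\appendix
\section{Proofs}\label{App}

\subsection{Proof of Lemma \ref{Ltree}}
Start from $o=A$, and for each node $v$ put $h_v=\min_{i,j\in v}Z_{ij}$. If $|v|\ge2$, the relation $Z_{ij}>h_v$ on $v$ is reflexive and symmetric because $u$ is a matching problem, and transitive because $u$ is nested. It has at least two classes, which we take as the children of $v$. Put $c_o=h_o$, and $c_b=h_b-h_v>0$ for each child $b$ of $v$. Then $Z_{ij}=h_v=\sum_{d\supseteq v}c_d$, where $v$ is the smallest node containing $i$ and $j$.

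For the converse, consider the smallest node containing $i,j$ and the smallest node containing $j,l$. One of them contains the other, and so contains both $i$ and $l$. This gives the nesting inequality. Positive leaf weights make each diagonal entry strictly the largest in its row.\eproof

\subsection{Proof of Lemma \ref{Lreg}}
(i) Let $v$ be the smallest node containing $a$ with $x_v>0$, and let $b\in v$ be a plan with $x_b>0$. By (\ref{rec}), $w_b>w_v=w_a$.

(ii) Suppose that $x_b>0$ and $p_b=0$ for some plan $b$. Then $s_v=0$ at its parent $v$. For any internal node $v$, (\ref{rec}) gives $s_v\ge c_\theta p_\theta$ for all $\theta\in v$. So $s_v=0$ forces $p_v=0$, and then $s$ vanishes at the parent of $v$ as well. Continuing to the root gives $p=0$, which is impossible. Hence $\nu_b>0$ for all $b\in A(x)$.

Now let $x_a=0$, take $b$ as in (i), and put $t=\nu/\mu$. If $t_a<t_b$, replacing both ratios by their $\mu$-weighted average keeps the prior in $\mathcal B$ and strictly lowers $\EE_\nu[H]$. So $t_a\ge t_b>0$, and $\nu$ has full support. The matrix $Z=\sum_vc_v\mathbf 1_v\mathbf 1_v^\top$ is positive definite, so $\EE_\nu[H]$ is strictly concave in $x$. This gives uniqueness.

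(iii) Slater's condition holds at $\mu$, and $\nu$ is interior. This gives (\ref{FOC}) and complementary slackness. If $\lambda=0$, then $w$ is constant and (i) applies.

(iv) Otherwise some mass could be moved to $a$ from a state with maximal $w$.

(v) Take AV@R with $\beta\le\min_\theta\mu_\theta$, so that $\mathcal B=\Delta_N$. A full-support prior can be worst only if $Zx$ is constant, and then $x>0$ by (i).\eproof

\subsection{Proof of Proposition \ref{Pcomp}}
Note that $J_{\sigma_v}(\tilde w_v)=w_v$ at every node. Call $v$ \emph{steep} if
\[
\sigma_v\le\sigma_o,\qquad\tilde x_v>0,\qquad J'_{\sigma_v}(\tilde w_v)\,\tilde x_v\ge x_v .
\]
The root is steep by (c). For a given level $\tau>0$ we write
\[
D_v=\tilde s_v-\tau s_v,\qquad E_v=\tilde p_v-\tau p_v .
\]
By (\ref{rec}), $D_v=D_b+c_bE_b$ for every child $b$ of $v$.

\smallskip
\emph{Step 1 (finding steep nodes).} First, a child $b$ of $v$ with $\sigma_b<\sigma_v$ and $\sigma_b\le\sigma_o$ is steep. Indeed, $J=J_{\sigma_b}$ satisfies $J(\tilde w_b)=w_b$ and $J(\tilde w_v)<w_v$, so by convexity
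\[
0\le c_bx_b=w_b-w_v<J(\tilde w_b)-J(\tilde w_v)\le J'(\tilde w_b)\,c_b\tilde x_b .
\]

Second, a steep internal node $v$ has a steep child $b$ with $\sigma_b\le\sigma_v$. Let $J=J_{\sigma_v}$. Summing over the children with $\tilde x_b>0$ shows that one of them satisfies $J'(\tilde w_v)\tilde x_b\ge x_b$. For this child,
\[
J(\tilde w_b)\ge w_v+J'(\tilde w_v)c_b\tilde x_b\ge w_b,
\]
which means that $\sigma_b\le\sigma_v$. If the inequality is strict, the first claim applies. If $\sigma_b=\sigma_v$, then $b$ is steep because $J'(\tilde w_b)\ge J'(\tilde w_v)$.

\smallskip
\emph{Step 2 (an upper bound).} If $v$ is steep and $\tau=\sigma_v$, then
\begin{equation}\label{upper}
\sum_{\theta\in v}E_\theta T(w_\theta)\le0 .
\end{equation}
Put $\hat w_\theta=J_\tau(\tilde w_\theta)$. By (a) and the convexity of $F$,
\[
\tau p_\theta\ge\tilde p_\theta\frac{F(\hat w_\theta)}{F(w_\theta)}\ge\tilde p_\theta\Big(1+\frac{\hat w_\theta-w_\theta}{T(w_\theta)}\Big),
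\]
so $E_\theta T(w_\theta)\le\tilde p_\theta(w_\theta-\hat w_\theta)$. By (\ref{rec}) and (\ref{KKT}),
\[
\sum_{\theta\in v}\tilde p_\theta(w_\theta-w_v)=\sum_{d\subsetneq v}c_dx_d\tilde p_d=\sum_{a\in v}x_a(\tilde s_v-\tilde s_a)\le x_v\tilde s_v .
\]
The same computation with $(\tilde x,\tilde w)$ in place of $(x,w)$ holds with equality, since $\tilde x_a\tilde s_a=0$. Convexity of $J_\tau$ and steepness then give
\[
\sum_{\theta\in v}\tilde p_\theta(\hat w_\theta-w_v)\ge J_\tau'(\tilde w_v)\sum_{\theta\in v}\tilde p_\theta(\tilde w_\theta-\tilde w_v)=J_\tau'(\tilde w_v)\,\tilde x_v\tilde s_v\ge x_v\tilde s_v .
\]
Subtracting the last two displays proves (\ref{upper}).

\smallskip
\emph{Step 3 (a lower bound).} If $\tau>0$ and $D_d\le0$ for all nodes $d\subseteq v$, then
\begin{equation}\label{lower}
\sum_{\theta\in v}E_\theta T(w_\theta)\ge T(w_v)E_v+T'(w_v)x_vD_v .
\end{equation}
We use induction from the leaves. At a leaf $x_vD_v=0$, because $x_v>0$ implies $s_v=0$ and hence $0\le\tilde s_v=D_v\le0$. For an internal node $v$ and a child $b$, concavity of $T$ gives a number $g\in[T'(w_b),T'(w_v)]$ with $T(w_b)-T(w_v)=gc_bx_b$. Since $D_b\le0$ and $D_v\le0$,
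\begin{align*}
T(w_b)E_b+T'(w_b)x_bD_b&\ge T(w_b)E_b+gx_bD_b\\
&=T(w_v)E_b+gx_bD_v\ \ge\ T(w_v)E_b+T'(w_v)x_bD_v .
\end{align*}
Summing over the children proves (\ref{lower}).

\smallskip
\emph{Step 4 (the main induction).} We prove three statements together, by induction from the leaves. In (A) and (B), $\tau$ is any level with $0<\tau\le\min\{\sigma_v,\sigma_o\}$.
\begin{enumerate}
\item[(A)] If $\tilde s_v\ge\tau s_v$, then $\tilde p_b\ge\tau p_b$ for every child $b$ of $v$.
\item[(B)] If $\tilde s_v\le\tau s_v$, then $\tilde s_d\le\min\{\tau,\sigma_d\}s_d$ for every node $d\subseteq v$.
\item[(C)] If $v$ is steep, then $\tilde s_v\le\sigma_vs_v$.
\end{enumerate}
At a leaf, (A) is vacuous, (B) is immediate, and (C) holds because $\tilde x_v>0$ forces $\tilde s_v=0$. Let $v$ be internal, and assume all three statements at its children.

For (A), suppose that $E_b<0$ for some child $b$. Then $D_b=D_v-c_bE_b>0$. If $\sigma_b<\tau$, then $b$ is steep by Step 1, and (C) at $b$ gives $D_b\le0$. So $\sigma_b\ge\tau$. If $b$ is internal, (A) at $b$ gives $E_b\ge0$. If $b$ is a leaf, then $\tilde s_b>0$ forces $\tilde x_b=0$, and (a) gives $\tilde p_b=\sigma_bp_b\ge\tau p_b$. Both cases contradict $E_b<0$.

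For (B), the case $d=v$ is immediate. Since prices are positive, $s_v$ and $\tilde s_v$ are positive. Put $\tau_0=\tilde s_v/s_v\le\tau$. By (A) at $v$ with level $\tau_0$, every child has $\tilde p_b\ge\tau_0p_b$, and hence $\tilde s_b\le\tau_0s_b$. If $\sigma_b\ge\tau_0$, apply (B) at $b$ with level $\tau_0$. Otherwise $b$ is steep by Step 1, and (C) at $b$ lets us apply (B) at $b$ with level $\sigma_b$.

For (C), take a steep child $b$ with $\sigma_b\le\sigma_v$, and set $\tau=\sigma_b$. By (C) and (B) at $b$, we have $D_d\le0$ for all $d\subseteq b$. Inequalities (\ref{upper}) and (\ref{lower}) at $b$ give $T(w_b)E_b\le-T'(w_b)x_bD_b$. Therefore
\[
T(w_b)D_v=T(w_b)(D_b+c_bE_b)\le D_b\big[T(w_b)-T'(w_b)(w_b-w_v)\big]\le0,
\]
because the bracket is at least $T(w_v)>0$ by concavity. So $\tilde s_v\le\sigma_bs_v\le\sigma_vs_v$.

\smallskip
\emph{Step 5 (conclusion).} Applying (C) and then (B) at the root gives
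\begin{equation}\label{hurdle}
\tilde s_v\le\min\{\sigma_o,\sigma_v\}\,s_v\qquad\text{for every node }v .
\end{equation}
Suppose that $x_a>0=\tilde x_a$. Let $v$ be the smallest node containing $a$ with $\tilde x_v>0$, and let $b$ be its child containing $a$. Every $\theta\in b$ has $\tilde x_\theta=0$, $\tilde w_\theta=\tilde w_v$ and $w_\theta>w_v$. By (a), $\tilde p_\theta>\sigma_vp_\theta$ for these states. Since $s_a=0$,
\[
\tilde s_v\ge\sum_{d:\,a\in d\subseteq b}c_d\tilde p_d>\sigma_v\sum_{d:\,a\in d\subseteq b}c_dp_d=\sigma_vs_v,
\]
contrary to (\ref{hurdle}). Hence $A(x)\subseteq A(\tilde x)$. Finally, if $a\in A(x)$ has parent $v$, then $s_v=c_ap_a$ and $\tilde s_v=c_a\tilde p_a$. So (\ref{hurdle}) gives $\tilde p_a\le\sigma_op_a$.\eproof

\subsection{Proof of Theorem \ref{T1}}
By (\ref{chi}), $\chi$ is strictly increasing, and (i) holds if and only if $\chi$ is concave. Clearly (ii) implies (iii).

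\smallskip
\emph{(i) implies (ii).} Let $(x,p)$ be the trusting pair, and take $F(w)=w$. Let $(\tilde x,\nu)$ be a robust saddle point, and write $H_\theta=H(\tilde x,\theta)$. By Lemma~\ref{Lreg}(iii) we may assume that $\lambda>0$. For $h\le\max_\theta H_\theta$ define
\[
G(h)=\chi^{-1}\Big(\frac{\max\{h,\min_\theta H_\theta\}+\eta}{\lambda}\Big),\qquad\tilde F(w)=w\,G(\xi\log w).
\]
The function $G$ is positive, continuous, nondecreasing and convex. By (\ref{FOC}), $G(H_\theta)=\mu_\theta/\nu_\theta$, so (a) holds with equality. The left derivative of $\tilde F$ is $(G+\xi G')(\xi\log w)$. It is finite and nondecreasing, so $J_\tau=\tau\tilde F$ satisfies (b). It is also at least $\tilde F(w)/w$, which gives (c) because $\sigma_o=c_o/\tilde F(c_o)$. Proposition~\ref{Pcomp} yields $B\subseteq A_\rho$.

\smallskip
\emph{AV@R.} Take $F(w)=w$ and $\tilde F(w)=\beta w$, so that $\sigma_o=1/\beta$. Condition (a) follows from Lemma~\ref{Lreg}(i) and (iv). Conditions (b) and (c) are immediate.

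\smallskip
\emph{(iii) implies (i).} Suppose that $\chi$ is not concave. Then there are $0<y_2<y_3<y_4$ with
\[
\frac{y_3-y_2}{y_4-y_2}>\frac{\chi(y_3)-\chi(y_2)}{\chi(y_4)-\chi(y_2)},
\]
and by continuity we may assume that $y_2\ne1$. Choose $y_1>0$ so that $1$ lies strictly between $y_1$ and $y_2$. Put $\xi=1$, $z_i=e^{\lambda\chi(y_i)}$ and $f_i=y_iz_i$. Then $z_2<z_3<z_4$ and $f_2<f_3<f_4$. As $\lambda\downarrow0$, we have $f_i\to y_i$ and $(z_i-1)/\lambda\to\chi(y_i)$. So we can fix $\lambda>0$ with
\begin{equation}\label{chord}
(z_4-z_2)(f_3-f_2)>(z_3-z_2)(f_4-f_2).
\end{equation}

Use the tree with internal nodes $o$, $\{2,3,4\}$ and $\{3,4\}$. For $\pi\in(0,1)$ and small $\varepsilon>0$, give it the weights
\begin{gather*}
c_o=\varepsilon,\qquad c_1=\frac{z_1-\varepsilon}{1-\pi},\qquad c_{234}=\frac{z_2-2\varepsilon}{\pi},\qquad c_2=\frac{\varepsilon}{\pi-\varepsilon},\\
c_{34}=\frac{z_3-z_2+\varepsilon}{\varepsilon},\qquad c_3=\frac1\varepsilon,\qquad c_4=\frac{z_4-z_3}{\varepsilon}.
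\end{gather*}
The policy $\tilde x=(1-\pi,\pi-\varepsilon,0,\varepsilon)$ satisfies $Z\tilde x=z$. Let $x=Z^{-1}f$, and write $x_3=\varepsilon X_3$ and $x_4=\varepsilon X_4$. As $\varepsilon\downarrow0$, the linear system $Zx=f$ in $(x_1,x_2,X_3,X_4)$ converges, locally uniformly in $\pi$, to a nonsingular system. The limit system is equivalent to $x_1=(1-\pi)y_1$, $x_2=\pi y_2$ and
\[
\begin{pmatrix}1+z_3-z_2&z_3-z_2\\ z_3-z_2&z_4-z_2\end{pmatrix}\begin{pmatrix}X_3\\X_4\end{pmatrix}=\begin{pmatrix}f_3-f_2\\f_4-f_2\end{pmatrix}.
\]
The determinant is positive. By Cramer's rule, $X_3>0$ follows from (\ref{chord}), and $X_4>0$ follows from $f_4>f_3>f_2$. Moreover $\sum_ix_i\to(1-\pi)y_1+\pi y_2$. Take a compact interval of values of $\pi$ at whose endpoints this limit lies on opposite sides of $1$. For small $\varepsilon$, the intermediate value theorem gives a $\pi$ in this interval with $x>0$ and $\sum_ix_i=1$.

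Let $q=Z^{-1}\mathbf 1$, which is positive by Lemma~\ref{Lreg}(v). Put $\mu_i=q_if_i$ and $\nu_i=q_iz_i$. These are probability vectors, since $q^\top Zx=q^\top Z\tilde x=1$. Both $(x,\mu)$ and $(\tilde x,\nu)$ have shadow prices $q$, so both satisfy (\ref{KKT}) with $s=0$. Also $\log z_i=\lambda\chi(\mu_i/\nu_i)$, which is (\ref{FOC}) with $\eta=0$. Hence $B=\{1,2,3,4\}$, while $A_\rho=\{1,2,4\}$ at $\rho=I_\phi(\nu,\mu)>0$.\eproof

\subsection{Proof of Proposition \ref{Ptri}}
Write $u_{ij}=u(i,j)$ and $S=\{1,2,3\}$, and let $Z_S$ be the corresponding principal submatrix. As $\xi\downarrow0$, the matrix $(Z_{\theta a}/Z_{\theta\theta})$ tends to the identity. So for small $\xi$, both $Z$ and $Z_S$ have positive determinant. Put $M=Z_S^{-1}$.

For small $\varepsilon\ge0$, define $p^\varepsilon$ by setting $Z_{\theta\theta}p_\theta^\varepsilon=\varepsilon$ for $\theta\notin S$ and solving $s_a=0$ for $a\in S$. If $\xi$ is small, then $Z_{\theta\theta}p^\varepsilon_\theta$ is close to $1$ on $S$, and $s_a>0$ for $a\notin S$.

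\smallskip
\emph{Step 1 (a sign).} Let $\Gamma(x)=\sum_{\theta\in S}M_{1\theta}(Zx)_\theta H(x,\theta)$, and let $e_3$ be the policy that always chooses plan~3. Since $\sum_{\theta\in S}M_{1\theta}Z_{\theta3}=0$, the cofactor formula gives
\begin{align*}
\det(Z_S)\,\Gamma(e_3)={}&Z_{23}(Z_{12}Z_{33}-Z_{13}Z_{23})(u_{33}-u_{23})\\
&-Z_{13}(Z_{22}Z_{33}-Z_{23}^2)(u_{33}-u_{13}).
\end{align*}
We have $Z_{23}^2<Z_{22}Z_{33}$, and $Z_{13}Z_{22}/(Z_{12}Z_{23})\to0$ by (\ref{tri}). So the right side divided by $Z_{12}Z_{23}Z_{33}$ tends to $u_{33}-u_{23}>0$. Fix a small $\xi$ with $\Gamma(e_3)>0$. By continuity there is a policy $\tilde x$ with support $\{2,3\}$ and $\Gamma(\tilde x)>0$. Write $\tilde w=Z\tilde x$ and $H_\theta=H(\tilde x,\theta)$.

\smallskip
\emph{Step 2 (making $\tilde x$ the robust policy).} The vector $\nu^\varepsilon_\theta=p^\varepsilon_\theta\tilde w_\theta$ sums to $1$, and $\tilde x$ is optimal under it by (\ref{KKT}). Since $\chi(1)=0$, for large $\lambda$ the numbers
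\[
y_\theta=\chi^{-1}\big((H_\theta+\eta)/\lambda\big)
\]
are defined for all $\eta\in[-\max_\theta H_\theta,-\min_\theta H_\theta]$. Exactly one such $\eta$ makes $\mu^\varepsilon_\theta=\nu^\varepsilon_\theta y_\theta$ sum to $1$, and it depends continuously on $\varepsilon$. For $\varepsilon>0$, both priors have full support and (\ref{FOC}) holds. So $\tilde x$ is the unique robust policy for $\mu^\varepsilon$ at $\rho=I_\phi(\nu^\varepsilon,\mu^\varepsilon)$. This radius is positive, because $\Gamma(\tilde x)>0$ and $\tilde x_1=0$ imply that $H$ is not constant.

\smallskip
\emph{Step 3 (the trusting policy).} Take $\varepsilon=0$, and define $x$ to be $M(\tilde w_\theta y_\theta)_{\theta\in S}$ on $S$ and zero elsewhere. As $\lambda\to\infty$,
\[
y_\theta=1+\frac{H_\theta+\eta}{\lambda\phi''(1)}+o(1/\lambda),\qquad x\to\tilde x,\qquad x_1=\frac{\Gamma(\tilde x)}{\lambda\phi''(1)}+o(1/\lambda),
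\]
where the last formula uses $\sum_{\theta\in S}M_{1\theta}\tilde w_\theta=\tilde x_1=0$. Fix $\lambda$ so large that $x>0$ on $S$. We have $\mu^0_\theta=p^0_\theta(Zx)_\theta$ for all $\theta$. Hence $\sum_ax_a=1$, and $x$ is optimal under $\mu^0$ with prices $p^0$.

By strict concavity of the logarithm, every optimal policy under $\mu^0$ has the same $w$ on $S$, and so the same prices. It is therefore supported in $S$ and equals $x$. By the maximum theorem, the optimal policy under $\mu^\varepsilon$ also uses plan~1 when $\varepsilon>0$ is small. For such $\varepsilon$, $1\in B\setminus A_\rho$.\eproof

\subsection{Proof of Theorem \ref{T2}}
Strictly increasing transformations preserve nested problems, so (i) implies (ii) by Theorem~\ref{T1}. Clearly (ii) implies (iii). If $m$ is not nested, there are distinct plans, say $1,2,3$, with $m(1,3)<\min\{m(1,2),m(2,3)\}$. For large $\gamma$,
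\[
e^{-\gamma m(1,3)}>e^{-\gamma m(1,2)}+e^{-\gamma m(2,3)} .
\]
Then the matching problem $u=-e^{-\gamma m}$ satisfies (\ref{tri}), and (iii) fails by Proposition~\ref{Ptri}.\eproof

\subsection{Proof of Theorem \ref{T3}(i)}
Consider the Cressie--Read divergences first. Theorem~\ref{T1} covers $\rho=0$, so let $(x,\nu)$ and $(\tilde x,\tilde\nu)$ be saddle points at radii $0<\rho<\tilde\rho$. Write $H$ and $\tilde H$ for the statewise values of $x$ and $\tilde x$. If $\tilde\lambda=0$, then $A(\tilde x)=A$. If $\lambda=0$, then $H$ is constant, so $(x,\nu)$ is also a saddle point at $\tilde\rho$ and $\tilde x=x$. We may therefore assume that both multipliers are positive and both constraints bind.

\smallskip
\emph{The case $k=1$.} The saddle property gives
\[
\EE_\nu[H]+\lambda\rho\le\EE_{\tilde\nu}[H]+\lambda\tilde\rho\le\EE_{\tilde\nu}[\tilde H]+\lambda\tilde\rho .
\]
Adding the symmetric inequality yields
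\begin{equation}\label{lam}
(\lambda-\tilde\lambda)(\tilde\rho-\rho)\ge0 .
\end{equation}
(This step is valid for any smooth divergence.) Hence $\alpha=1+\xi/\lambda$ is at most $\tilde\alpha=1+\xi/\tilde\lambda$. By (\ref{FOC}), condition (a) holds with $F$ proportional to $w^\alpha$ and $\tilde F$ proportional to $w^{\tilde\alpha}$. Then $T(w)=w/\alpha$, each $J_\tau$ is proportional to $w^{\tilde\alpha/\alpha}$, and $J'_{\sigma_o}(c_o)=\tilde\alpha/\alpha\ge1$. Proposition~\ref{Pcomp} applies.

\smallskip
\emph{The case $k>1$.} With $t=\nu/\mu$, condition (\ref{FOC}) reads $H_\theta=\ell-\kappa t_\theta^{k-1}$ for some $\ell\in\RR$ and $\kappa>0$. Put
\[
n=(\EE_\mu[t^k])^{1/k}=(1+k(k-1)\rho)^{1/k},\qquad g=\kappa n^{k-1},
\]
and define $\tilde\ell,\tilde n,\tilde g$ likewise. By the optimality of $x$ and H\"older's inequality,
\[
\ell-gn=\EE_\nu[H]\ge\EE_\nu[\tilde H]\ge\tilde\ell-\tilde gn .
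\]
Together with the symmetric inequality, this gives $\tilde n(\tilde g-g)\le\tilde\ell-\ell\le n(\tilde g-g)$. Since $\tilde n>n$, we get $\tilde g\le g$ and then $\tilde\ell\le\ell$.

Put $r=1/(k-1)$, $\zeta=\ell/\xi-\log w$ and $\delta=e^{(\ell-\tilde\ell)/\xi}\ge1$. Condition (a) holds with
\[
F(w)=Cw\zeta^{-r}\quad\text{on }(0,e^{\ell/\xi}),\qquad\tilde F(w)=\tilde CF(\delta w),
\]
for suitable $C,\tilde C>0$. The function $F$ is an increasing bijection onto $(0,\infty)$, and
\[
T(w)=\frac{w\zeta}{\zeta+r},\qquad T'(w)=\frac{\zeta}{\zeta+r}-\frac{r}{(\zeta+r)^2}.
\]
Thus $T'$ is less than $1$ and decreasing in $w$. So $T$ is concave, and $F''=F(1-T')/T^2>0$. Differentiating $F(J_\tau(w))=\tau\tilde CF(\delta w)$ gives
\[
J_\tau'(w)=\frac{\delta\,T(J_\tau(w))}{T(\delta w)},\qquad J_\tau''(w)=\frac{\delta J_\tau'(w)}{T(\delta w)}\big[T'(J_\tau(w))-T'(\delta w)\big].
\]
If $\tau\le\sigma_o$, then $\tau\tilde C\le F(c_o)/F(\delta c_o)\le1$. Hence $J_\tau(w)\le\delta w$, which gives (b). Finally $J'_{\sigma_o}(c_o)=\delta T(c_o)/T(\delta c_o)\ge1$, because $T(w)/w$ is decreasing. Proposition~\ref{Pcomp} applies.

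\smallskip
\emph{AV@R.} Let $\tilde\beta<\beta$ and $\gamma=\tilde\beta/\beta$. Let $(x,\nu)$ be a saddle point for the benchmark $\mu$ at level $\beta$. Let $(\tilde x,\tilde\nu)$ be a saddle point for the benchmark $\nu$ at level $\gamma$. Since $x$ is the trusting policy for $\nu$, the AV@R case in the proof of Theorem~\ref{T1} gives $A(x)\subseteq A(\tilde x)$, with $\tilde p_a\le p_a/\gamma$ on $A(x)$. It remains to show that $(\tilde x,\tilde\nu)$ is a saddle point for $\mu$ at level $\tilde\beta$.

Call a state $\theta$ \emph{low} if $\tilde w_\theta<\max\tilde w$. Low states have $\tilde\nu_\theta=\nu_\theta/\gamma$. So for low states in $A(x)$, the bound on prices says that $\tilde w_\theta\ge w_\theta$.

We claim that no low state maximizes $w$. Suppose that a low state $\theta$ does. Then $\theta\in A(x)$ by Lemma~\ref{Lreg}(i), so $\max w\le\tilde w_\theta<\max\tilde w$. It follows that $\tilde x\ne x$ and that $\tilde w\ge w$ on all of $A(x)$. At the smallest depth where $x$ and $\tilde x$ differ, some node $b$ has $\tilde x_b<x_b$. Descend from $b$, always to a child with the same strict inequality. By (\ref{rec}) we reach a plan $a\in A(x)$ with $\tilde w_a<w_a$, a contradiction.

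By the claim and Lemma~\ref{Lreg}(iv), every low state has $\tilde\nu_\theta=\nu_\theta/\gamma=\mu_\theta/\tilde\beta$. All states have $\tilde\nu_\theta\le\mu_\theta/\tilde\beta$. Hence $\tilde\nu$ is a worst-case prior for $\tilde x$ at level $\tilde\beta$, as required.\eproof

\subsection{Proof of Theorem \ref{T3}(ii)}
Suppose that $t_+>t_->0$ and $t_+\phi''(t_+)<t_-\phi''(t_-)$. Take $\xi=1$. Given $\lambda>0$ and $\eta$, define $t(w)$ by $\log w+\lambda\phi'(t(w))+\eta=0$, on the open interval where this equation has a solution. Put $F(w)=w/t(w)$. Then $t(\cdot)$ is decreasing, and
\[
\frac{wF'(w)}{F(w)}=1+\frac1{\lambda t\phi''(t)}\qquad\text{at }t=t(w).
\]

\emph{Step 1 (a ratio that falls).} Fix $t_1\in(0,1)$ and $t_2>\max\{1,t_+\}$. Take $\eta=0$ and $c_o=e^{-\lambda\phi'(t_2)}$. The derivative of $\log F(c_o+z)$ with respect to $\log z$ is
\[
\Big(1-\frac{c_o}{w}\Big)\Big(1+\frac1{\lambda t\phi''(t)}\Big),\qquad w=c_o+z,\quad t=t(w).
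\]
At the two points where $t=t_\pm$, the ratio $c_o/w$ is exponentially small in $\lambda$, while the second factors differ by a positive multiple of $1/\lambda$. Fix $\lambda$ so large that the derivative is greater at $t_+$ than at $t_-$. The point $t_+$ corresponds to the smaller value of $z$. Hence there are $0<z_1<z_2$ and $\kappa>1$ with
\begin{equation}\label{ratio}
\frac{F(c_o+\kappa z_1)}{F(c_o+z_1)}>\frac{F(c_o+\kappa z_2)}{F(c_o+z_2)},
\end{equation}
where all four arguments lie in the domain of $F$.

\smallskip
\emph{Step 2 (two candidate solutions).} Choose $\mu_1,\mu_2>0$ with $\mu_1+\mu_2=\mu_1t_1+\mu_2t_2=1$. Use the tree with internal nodes $o$, $\{2,3,4\}$ and $\{3,4\}$. For small $\delta>0$, set
\[
c_1=e^{-\lambda\phi'(t_1)}-c_o,\qquad c_{234}=\frac{c_oc_1\mu_1t_1}{(c_o+c_1)\mu_2t_2},\qquad c_{34}=\frac1\delta,\qquad c_4=\frac{\kappa-1}{\delta}.
\]
The weights $c_2$ and $c_3$ are chosen in Step 3. For $j=1,2$, the policy $x^j=(1-\delta z_j,0,0,\delta z_j)$ gives
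\[
w^j_1=c_o+c_1(1-\delta z_j),\quad w^j_2=c_o+c_{234}\delta z_j,\quad w_3^j=w_2^j+z_j,\quad w_4^j=w_2^j+\kappa z_j .
\]
Take the prior $\mu^\varepsilon=((1-2\varepsilon)\mu_1,(1-2\varepsilon)\mu_2,\varepsilon,\varepsilon)$. For each $j$ we seek multipliers $(\lambda_j,\eta_j)$, with associated functions $t^j$ and $F^j$, such that $p^j_\theta=\mu^\varepsilon_\theta/F^j(w^j_\theta)$ and $\nu^j_\theta=p^j_\theta w^j_\theta$ satisfy
\begin{equation}\label{two}
\sum_\theta\nu^j_\theta=1,\qquad c_1p^j_1=c_{234}(p^j_2+p^j_3+p^j_4)+c_{34}(p^j_3+p^j_4)+c_4p^j_4 .
\end{equation}
For small $\delta$ we have $w_1^j>w_2^j$. So the two ratios $(t^j(w^j_1),t^j(w^j_2))$ serve as local $C^1$ coordinates in place of $(\lambda_j,\eta_j)$. At $\varepsilon=0$, (\ref{two}) is a nonsingular linear system in these coordinates, and its solution has
\[
\frac{\nu_2^j}{\nu_1^j}=\frac{c_1w_2^j}{c_{234}w_1^j}.
\]
This ratio increases with $\delta z_j$, starting from $\mu_2t_2/(\mu_1t_1)>\mu_2/\mu_1$. So the radii $\rho_j=\sum_\theta\mu^\varepsilon_\theta\,\phi(t^j(w^j_\theta))$ satisfy $0<\rho_1<\rho_2$. Moreover $(\lambda_j,\eta_j)\to(\lambda,0)$ as $\delta\downarrow0$. By (\ref{ratio}), we can fix $\delta$ so small that all the $F^j(w^j_\theta)$ are defined and
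\[
F^1(w_4^1)/F^1(w_3^1)>F^2(w_4^2)/F^2(w_3^2).
\]
By the implicit function theorem, (\ref{two}) has solutions for small $\varepsilon>0$ that preserve these strict inequalities and have $\lambda_j>0$. Fix such an $\varepsilon$. Then $\rho_1<\rho_2$ and $p_3^1/p_4^1>p_3^2/p_4^2$.

\smallskip
\emph{Step 3 (plan 3 enters and leaves).} The second equation in (\ref{two}) says that $s_1^j=s_4^j$. The first says that $\sum_ax^j_as^j_a=0$. Hence $s_1^j=s_4^j=0$. Choose $c_2>0$ so small that $s_2^j>0$ for both $j$. Since $s_3^j=c_4p_4^j-c_3p_3^j$, the choice $c_3=c_4p_4^1/p_3^1$ gives $s_3^1=0<s_3^2$. So $(x^j,\nu^j)$ is the unique saddle point at radius $\rho_j$.

Now increase $c_3$ slightly. The pair $(x^2,\nu^2)$ remains a saddle point, so $3\notin A_{\rho_2}$. Saddle points at $\rho_1$ stay close to $(x^1,\nu^1)$, by compactness and uniqueness. They therefore have $s_2>0$ and do not use plan~2. If such a saddle point did not use plan~3 either, it would be a saddle point of the problem restricted to plans 1 and 4. That problem does not involve $c_3$, and its only saddle point is $(x^1,\nu^1)$. But this pair now has $s_3<0$, contrary to (\ref{KKT}). Hence $3\in A_{\rho_1}\setminus A_{\rho_2}$, although $\rho_1<\rho_2$. This proves (ii).

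For the Cressie--Read divergence of order $k$, $t\phi''(t)=t^{k-1}$ is nondecreasing if and only if $k\ge1$. Together with part (i), this gives the last statement of the theorem.\eproof

\end{document}
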